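# All Natural Chance-Mass Semantics of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsai, Phalakarn, Akshay and Hasuo derive semantics of Markov decision processes (MDPs) from *chance-mass (CM) classifiers*. These are maps $\mathcal D^3Q\to\mathcal D^2Q$, where $\mathcal D$ is the functor of finitely supported distributions. They give four classifiers and propose naturality in $Q$ as the right uniformity condition. We determine all classifiers that satisfy it. More generally, for all $n,m\ge1$, every natural transformation $\mathcal D^n\Rightarrow\mathcal D^m$ is defined by a finite program that only draws samples and tosses biased coins. It follows that every natural CM classifier is a unique finite mixture of weighted trees. Exactly four natural classifiers read each source of randomness purely by chance or purely by mass, and only two of them are among the original four. We also prove a trichotomy. For each fixed natural classifier with rational coefficients, threshold reachability of finite unions of rational polyhedra is in polynomial time, or NP-hard and in $\exists\mathbb R$, or undecidable. The shape of the trees tells which case applies.

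## 1 Introduction

**Chance and Mass Semantics of MDPs.** A probability in an MDP can describe a coin toss, or it can describe how a quantity is divided. Tsai et al. [1] call these the *chance* and *mass* interpretations. In their framework, one step of an MDP is a three-layer distribution: over actions, then over current states, then over successor states. A *CM classifier* turns this object into a chance distribution over mass distributions. They exhibit four classifiers, $(\mathbf{CS},\mathbf{CT})$, $(\mathbf{CS},\mathbf{MT})$, $(\mathbf{MS},\mathbf{CT})$ and $(\mathbf{MS},\mathbf{MT})$, according to whether the **S**cheduler and the **T**ransitions are read by **C**hance or by **M**ass.

**Naturality.** A classifier should treat all state spaces alike. In [1, Rem. 8], it is proposed to express this as naturality in the state space, and the matter is left for later. The condition has a concrete benefit: a natural semantics is compatible with merging states that behave in the same way. We ask the following question.

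> Which semantics does the framework contain once naturality is imposed, and for which of them is reachability decidable?

A priori, a natural classifier could inspect probabilities, compare distributions for equality, or be discontinuous. We show that it can do nothing except draw samples.

**Sampling Trees.** Let $d$ be the current mass distribution and $s$ the scheduler's distribution over actions. Take a finite rooted tree of depth at most three, with weights on its nodes that sum to one. Nodes at depth one draw actions from $s$, nodes at depth two draw states from $d$, and nodes at depth three draw successors. Each node moves its share of the mass using the draws on its path from the root, and averages over whatever has not been drawn. Table 1 shows the four simplest trees. We prove that finite mixtures of such trees are all the natural classifiers.

**Table 1.** Paths with all weight on the last node. $M_a$ and $M_s$ are the transition matrices of $a$ and of $s$.

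| Length | Draws | Next configuration | Semantics |
|---|---|---|---|
| 0 | none | $dM_s$ | $(\mathbf{MS},\mathbf{MT})$ |
| 1 | $a\sim s$ | $dM_a$ | $(\mathbf{CS},\mathbf{MT})$ |
| 2 | also $q\sim d$ | $\delta(q,a)$ | not among those of [1] |
| 3 | also $q'\sim\delta(q,a)$ | all mass at $q'$ | conventional |

**Examples.** Branching trees also have simple readings.

**Committee.** Three managers each control a third of a fund. Each draws an action from $s$, and the fund evolves to $\frac13(dM_{a_1}+dM_{a_2}+dM_{a_3})$. The tree is a root with three children of weight $\frac13$.

**Population.** Each generation has $k$ individuals. Each of them draws an action, a parent state from $d$, and a successor. The tree consists of $k$ paths of length three, with weight $1/k$ at each end. If one action is drawn for the whole generation, the paths share their first edge.

**Contributions.** Our results are as follows.

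1. For $n,m\ge1$, the natural transformations $\mathcal D^n\Rightarrow\mathcal D^m$ are exactly the finite *sampling programs* (Thm. 6). No continuity or measurability is assumed.
2. Natural CM classifiers correspond bijectively to finite mixtures of sampling trees (Thm. 8).
3. Exactly four natural classifiers read every layer purely by chance or purely by mass, namely those of Table 1 (Thm. 10). The classifiers $(\mathbf{CS},\mathbf{CT})$ and $(\mathbf{MS},\mathbf{CT})$ are not natural, and no natural classifier has their pattern of readings (Cor. 11).
4. We determine the decidability of threshold reachability for every natural classifier with rational coefficients (Thm. 14 and Table 2).

**Table 2.** Threshold reachability for a fixed natural classifier with rational coefficients. Targets are finite unions of rational polyhedra.

| Trees in the mixture | Complexity | Example |
|---|---|---|
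| No weight at depth $\le1$; every root has one child | Ptime | population, shared action |
| No weight at depth $\le1$; some root has several children | NP-hard, in $\exists\mathbb R$ | population, $k\ge2$ separate actions |
| Some weight at depth $\le1$ | Undecidable | committee |

**Related Work.** The closest result is due to Blanchi and Paquet [4]. For the Giry functor $\mathcal G$, they represent the natural transformations $\mathcal G\Rightarrow\mathcal G\mathcal G$ by random element-free distributions. This is a categorical relative of Kingman's paintbox theorem [15] and of Kallenberg's description of symmetric random measures [14]. The Dirichlet process is an example [8]. The case $n=1$, $m=2$ of our classification is the finitely supported analogue. What we add is arbitrary nesting of both input and output, and finiteness of the representation. We do not treat $\mathcal G$. Tree-indexed symmetries of random arrays are studied in [2].

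Rigidity of natural operations that return a single distribution is studied in [5, 6, 7]. Our use of uniform inputs and their symmetries follows that line of work. Zwart and Marsden [20] show that $\mathcal D$ has no distributive law over itself, so some obstruction to exchanging the two interpretations is to be expected. Thm. 10 determines its exact extent for classifiers. Fujii et al. [12] construct distributive laws under restrictions on structural rules, whereas we keep $\mathcal D$ and full naturality.

Three ideas in our main proof have precedents: finite supports as in nominal sets [18], the use of finitely many values to force dependence on few coordinates as in junta theorems [11], and the comparison of sampling with and without replacement [9]. On the algorithmic side, undecidability for $(\mathbf{CS},\mathbf{MT})$ is shown in [1] by reduction from probabilistic automata. We start from the same problem, but must cope with arbitrary sampling noise.

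## 2 Preliminaries

**Probability Distributions.** $\mathcal DX$ is the set of finitely supported distributions on $X$, with real probabilities, written $\sum_i p_i|x_i\rangle$. We write $\mathcal D^m$ for the $m$-fold iterate, with $\mathcal D^0X=X$. For $h\colon X\to Y$, we write $h_*$ for the induced map $\mathcal D^mX\to\mathcal D^mY$, whatever $m$ is.

The *flattening* $t^\flat\in\mathcal DX$ of $t\in\mathcal D^mX$ is defined by $x^\flat=|x\rangle$ for $m=0$, and by $(\sum_i p_i|t_i\rangle)^\flat=\sum_i p_i t_i^\flat$. It commutes with $h_*$.

A *natural transformation* $\alpha\colon\mathcal D^n\Rightarrow\mathcal D^m$ is a family of maps $\alpha_X\colon\mathcal D^nX\to\mathcal D^mX$ such that $\alpha_Y\circ h_*=h_*\circ\alpha_X$ for all $h\colon X\to Y$. We let $X$ range over finite sets. This loses nothing, because each element of $\mathcal D^nX$ involves only finitely many points of $X$.

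**Markov Decision Processes.** An MDP $(Q,\mathsf{Act},\delta)$ has finite sets of states and actions and a transition function $\delta\colon Q\times\mathsf{Act}\to\mathcal DQ$. A *configuration* is a row vector $d\in\mathcal DQ$. We write $M_a$ for the transition matrix of $a$, and $M_s=\sum_a s(a)M_a$ for $s\in\mathcal D\mathsf{Act}$. A *scheduler* is a map $\sigma\colon(\mathcal DQ)^+\to\mathcal D\mathsf{Act}$. It is *memoryless* if it depends only on the last configuration.

**Definition 1 (CM classifier [1]).** A *CM classifier* is a family of maps $\mathbb X_Q\colon\mathcal D^3Q\to\mathcal D^2Q$. It is *natural* if it is a natural transformation. If the current configuration is $d$ and the scheduler chooses $s$, the next configuration is drawn from
$$\mathbb X_Q\Big(\sum_a s(a)\,\Big|\sum_q d(q)\,\big|\delta(q,a)\big\rangle\Big\rangle\Big).$$

Suppose that $h$ maps one MDP to another, in the sense that $\delta'(h(q),a)=h_*\delta(q,a)$. Then $h_*$ maps the argument above to the corresponding argument for $h_*d$. So, for a natural classifier, taking a step commutes with merging states along $h$.

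**Problem 2 (threshold reachability [1]).** Fix $\mathbb X$. The input is an MDP, a configuration $d_0$, a threshold $\xi$, and a target $H\subseteq\mathcal DQ$. All numbers are rational. The target is a finite union of polyhedra, each given by strict or non-strict linear inequalities. Decide whether some scheduler reaches $H$ from $d_0$ with probability at least $\xi$.

These targets include the finitely generated monotone sets of [1].

## 3 A Classification of Natural Transformations

We first describe natural transformations of any depth as programs, and then specialize to two output layers. Proofs for this and the following sections are in Appendix A.

Fix $n\ge1$. A *tree* is a rooted tree of depth at most $n$, finite unless stated otherwise. A node $v$ has depth $|v|$ and parent $v^-$. An *extension* of $S$ is a tree $S'\supseteq S$ with the same root.

### 3.1 Sampling Programs

The nodes of a tree serve as variables. The root holds the input, and every other node holds a sample from its parent.

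**Definition 3 (valuation, draw).** A *valuation* of $S$ in $X$ is a family $\mathbf t=(t_v)_{v\in S}$ with $t_v\in\mathcal D^{n-|v|}X$. To *draw* an extension $S'$ from $\mathbf t$, keep the values on $S$. Then, from the top down, sample each new $t_v$ from $t_{v^-}$, using fresh randomness each time.

**Definition 4 (sampling program).** A program $P$ of *level* $m$ over $S$ assigns a value $[\![P]\!]\mathbf t\in\mathcal D^mX$ to each valuation $\mathbf t$ of $S$.

- A program of level $0$ is a node $v\in S$ of depth $n$. Its value is $t_v$.
- A program of level $m+1$ is a finite convex combination $\sum_i p_i\,(S_i,P_i)$, where $S_i$ extends $S$ and $P_i$ is a program of level $m$ over $S_i$. Its value is the law of the following experiment: choose $i$ with probability $p_i$, draw a valuation $\mathbf t'$ of $S_i$ from $\mathbf t$, and return $[\![P_i]\!]\mathbf t'$.

A program is *closed* if $S$ consists of the root alone. It then denotes a map $\mathcal D^nX\to\mathcal D^mX$ for each $X$.

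Programs have no tests and no access to numerical probabilities. They may use a sample several times, including in inner layers of the output.

**Example 5.** Let $n=1$ and $m=3$. Draw $x$ at the outer level, draw $y$ at the middle level, and toss a fair coin between them at the inner level. This program denotes
$$t\mapsto\sum_x t(x)\,\Big|\sum_y t(y)\,\big|\tfrac12|x\rangle+\tfrac12|y\rangle\big\rangle\Big\rangle .$$

**Theorem 6 (naturality is definability).** Let $n,m\ge1$. A family of maps $\mathcal D^nX\to\mathcal D^mX$ is natural if and only if it is denoted by a closed sampling program of level $m$.

Here is the intuition. Evaluate the transformation on a uniform tree with very many branches, and take one outcome. Only boundedly many branches can carry substantial mass in that outcome. Exchanging two light branches changes a coarse image of the outcome only slightly. By naturality and finite support, such images range over a finite set, so the exchange does not change the image at all. The heavy branches therefore behave as samples, and the rest of the outcome is a function of their values. The proof makes this exact and repeats it at every output layer.

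### 3.2 Sampling Trees

**Definition 7 (sampling tree).** A *sampling tree* is a tree $S$ with weights $w\in\mathcal DS$ that are positive on all leaves. On input $t\in\mathcal D^nX$, it draws $S$ from the root value $t$, and denotes the law of
$$\sum_{v\in S}w_v\,t_v^\flat\ \in\mathcal DX.$$
We write $W_v>0$ for the total weight of $v$ and its descendants.

**Theorem 8 (classification).** For $n\ge1$, the natural transformations $\mathcal D^n\Rightarrow\mathcal D^2$ correspond bijectively to the finitely supported distributions over isomorphism classes of sampling trees. The transformation first chooses a tree and then runs it.

For $n=3$, this lists all natural CM classifiers. We speak of *the trees of* $\mathbb X$. We call $\mathbb X$ *rational* if their weights and their probabilities are rational.

## 4 Instances of the Classification and Four Semantics

We now let $n=3$. Given $d$ and $s$, a natural classifier first chooses a tree. Each node $v$ at depth one draws $a_v\sim s$, and each node at depth two draws $q_v\sim d$. Each node at depth three draws a successor $q_v$ from the transition distribution selected by its ancestors. The next configuration is
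$$d'=w_{\mathrm{root}}\,dM_s+\sum_{|v|=1}w_v\,dM_{a_v}+\sum_{|v|=2}w_v\,\delta(q_v,a_{v^-})+\sum_{|v|=3}w_v\,|q_v\rangle. \tag{1}$$
In particular $\mathbb E[d']=dM_s$, so all natural semantics have the same one-step mean.

To say how a classifier reads one layer, we make the other two layers trivial.

**Definition 9 (reading a layer).** For $p\in\mathcal DX$ and $j\in\{1,2,3\}$, let $\iota_jp\in\mathcal D^3X$ have $p$ in its $j$-th layer from the outside, and Dirac distributions in the other two. Layers $1,2,3$ are those of the scheduler, the configuration and the transition. A classifier $\mathbb X$ reads layer $j$

- *by chance* if $\mathbb X(\iota_jp)=\sum_x p(x)\,\big||x\rangle\big\rangle$ for all $p$;
- *by mass* if $\mathbb X(\iota_jp)=|p\rangle$ for all $p$.

Let $c_j$ be four times the variance of the mass at $1$ under $\mathbb X\big(\iota_j(\frac12|0\rangle+\frac12|1\rangle)\big)$.

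Chance gives $c_j=1$, and mass gives $c_j=0$.

**Theorem 10 (chance precedes mass).** The triples $(c_1,c_2,c_3)$ of natural classifiers are exactly those with
$$1\ge c_1\ge c_2\ge c_3\ge0 .$$
A natural classifier reads each of the three layers by chance or by mass if and only if it is one of the four paths in Table 1.

In both $(\mathbf{CS},\mathbf{CT})$ and $(\mathbf{MS},\mathbf{CT})$, the mass at a state, or at a state–action pair, follows a single draw from its transition distribution [1, Def. 12]. Evaluating their defining formulas on $\iota_jp$, with sums indexed by supports, gives the triples $(1,0,1)$ and $(0,0,1)$.

**Corollary 11.** A natural classifier reads configurations by mass if and only if all its trees have depth at most one. It then also reads transitions by mass. In particular, $(\mathbf{CS},\mathbf{CT})$ and $(\mathbf{MS},\mathbf{CT})$ are not natural, and the triple of every natural classifier differs from each of theirs by at least $\frac12$ in some coordinate.

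**Remark 12 (scope).** On Dirac configurations, $(\mathbf{CS},\mathbf{CT})$ agrees with the path of length three. The conventional semantics is thus natural, and only its extension to other configurations is at issue. Also, $(\mathbf{MS},\mathbf{CT})$ remains a meaningful model when states and actions name distinct physical coins, as in the casino of [1]. Our results concern classifiers with the layer order of Def. 1, rather than every possible semantics of MDPs.

## 5 Algorithms and Complexity

Equation (1) has two kinds of terms. The first two carry $d$ forward linearly. The last two see $d$ only through finitely many samples. This distinction governs decidability.

**Definition 13 (retention).** A natural classifier is *retaining* if one of its trees has positive weight on a node of depth zero or one.

**Theorem 14 (trichotomy).** Fix a rational natural classifier $\mathbb X$.

1. If $\mathbb X$ is not retaining and the root of each of its trees has one child, then Problem 2 is in polynomial time.
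2. If $\mathbb X$ is not retaining and the root of one of its trees has several children, then Problem 2 is NP-hard and in $\exists\mathbb R$. Hardness holds already for finitely generated upward-closed targets.
3. If $\mathbb X$ is retaining, then Problem 2 is undecidable.

Here $\exists\mathbb R\subseteq\mathsf{PSPACE}$ is the class of problems that reduce in polynomial time to the existential theory of the reals.

### 5.1 Complexity and Algorithm for Non-retaining Classifiers

Without retention, only polynomially many configurations can occur. The transition probabilities between them are polynomials in $s$. If every root has one child, these polynomials are linear and we obtain an ordinary finite MDP. Otherwise we use the following lemma, an instance of classical results on stationary strategies [17].

**Lemma 15.** Let $\mathbb X$ be natural and not retaining. If some scheduler reaches $H$ from $d_0$ with probability at least $\xi$, then a memoryless scheduler does.

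The lower bound is in the spirit of Motzkin and Straus [16]. The scheduler is asked to make two of its independently drawn actions adjacent in a given graph.

### 5.2 Complexity for Retaining Classifiers

The retained mass can run a probabilistic automaton, but there are two obstacles. A sample that falls inside the automaton can forge an accepting run. Moreover, other trees of the mixture may erase the computation at any step.

We let the scheduler prepare an arbitrarily small amount of mass, run the automaton on it, and retry after a failure. Mass inside the automaton leaks into an absorbing state, which the target requires to be nearly empty. Honest trials can make the leak negligible. Making a forgery likely requires a substantial leak.

**Proposition 16.** Let $\mathbb X$ be a retaining natural classifier, not necessarily rational, whose trees have at most $N$ nodes each. It is undecidable whether the supremum of the probabilities of reaching $H$ is $1$ or at most $1-\frac1{4N+2}$, given that one of these holds. This is so for Dirac $d_0$ and for targets defined by one strict and one non-strict linear inequality.

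Together with Cor. 11, this gives the following.

**Corollary 17.** Problem 2 is undecidable for every natural classifier that reads configurations by mass.

## 6 Conclusion

Naturality forces a transformation between iterated finite distributions to be a finite sampling program. For CM classifiers this gives a unique normal form. The normal form shows which chance and mass readings are possible and, for rational classifiers, whether reachability of polyhedral targets is decidable. We leave open the exact complexity in case 2 of Thm. 14, and whether case 3 holds for monotone targets.

## A Omitted Proofs

### A.1 Definitions and Lemmas for Thm. 6

**A Metric.** Let $\varrho_0$ be the discrete metric on $X$. Let $\varrho_{m+1}$ be the Kantorovich metric on $\mathcal D^{m+1}X$, that is, the least expected $\varrho_m$-distance over all couplings. For $z\in\mathcal D^mL$ and $h,h'\colon L\to X$, we have
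$$\varrho_m(h_*z,\,h'_*z)\le z^\flat\{l\mid h(l)\ne h'(l)\}. \tag{2}$$
This follows by induction on $m$, coupling $h_*y$ with $h'_*y$ for $y\sim z$.

**Uniform Trees.** Let $\mathbb K=\{0,1\}^{\mathbb N}$. Consider the infinite tree $T=\bigcup_{j\le n}\mathbb K^j$ and the finite trees $T_k=\bigcup_{j\le n}(\{0,1\}^k)^j$ for $k\ge1$. The parent of a node is obtained by dropping its last coordinate, and the root is $\emptyset$. Let $L_k$ be the set of leaves of $T_k$. The *truncation* $u|k$ keeps the first $k$ bits of every coordinate of $u$.

A *labelling* is a map $f\colon\mathbb K^n\to X$ that factors through some $L_k$. We call such a $k$ a *resolution* of $f$, and then also view $f$ as a map on $L_k$. For $u\in T_k$, define $f[u]\in\mathcal D^{n-|u|}X$ by
$$f[u]=f(u)\ \text{ at leaves},\qquad f[u]=2^{-k}\sum_{v^-=u}\big|f[v]\big\rangle\ \text{ elsewhere}.$$
For $u\in T$, put $f[u]=f[u|k]$. This does not depend on the resolution.

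Let $U_k=\mathrm{id}_{L_k}[\emptyset]$, so that $f[\emptyset]=f_*U_k$. For an automorphism $g$ of $T_k$, we have $(f\circ g)[u]=f[gu]$ and $g_*U_k=U_k$.

Subtrees of $T$ and $T_k$ are understood to contain the root. For a finite subtree $S$, the *type* of $f$ over $S$ is the valuation $f[S]=(f[u])_{u\in S}$.

Call $t\in\mathcal D^nX$ *dyadic* if its probabilities in all layers are dyadic rationals. Call a valuation *admissible* if its root value is dyadic and $t_v\in\operatorname{supp}t_{v^-}$ for every other node $v$. Types are admissible.

Conversely, **every admissible valuation of a finite subtree $S\subseteq T$ is a type.** Choose $k$ such that truncation is injective on $S$, and every positive probability in the root value is a multiple of $2^{-k}$ and at least $|S|2^{-k}$. Assign values to $T_k$ from the top down, so that the children of a node with value $t$ have empirical distribution $t$. There is enough room to give the nodes of $S|k$ their prescribed values.

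**Threads.** A *thread* of level $m$ is a sequence $z=(z_k)_{k\ge1}$ with $z_k\in\mathcal D^mL_k$, such that truncation maps $z_{k+1}$ to $z_k$. For a labelling $f$, put $f_*z=f_*z_k$, where $k$ is any resolution of $f$.

For $c\in T_k$, the *mass* $z\langle c\rangle$ is the $z_k^\flat$-probability of the leaves below $c$. For $u\in T$, let $z\langle u\rangle$ be the limit of the non-increasing sequence $z\langle u|k\rangle$. The *core* of $z$ is the subtree
$$S(z)=\{u\in T\mid z\langle u\rangle>0\}.$$

A set $Z$ of threads of level $m$ is *tame* if the set
$$Z(t)=\{f_*z\mid z\in Z,\ f\colon\mathbb K^n\to X\text{ a labelling},\ f[\emptyset]=t\}$$
is finite for every finite $X$ and every $t\in\mathcal D^nX$.

**Lemma 18.** The cores of the threads in a tame set $Z$ have bounded finite size.

*Proof.* For $1\le j\le n$, let the labelling $f^j$ return the first bit of the $j$-th coordinate. The numbers $y^\flat(1)$, for $y\in Z(f^j[\emptyset])$ and $j\le n$, form a finite set. Choose $\theta>0$ such that distinct numbers in this set differ by at least $\theta$.

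Let $z\in Z$, and let $u\in S(z)$ have depth $j\ge1$. The node $u|k$ has $2^{k-1}$ siblings whose last coordinate starts with the opposite bit. One of them, $c$, has mass at most $2^{1-k}$. Let $g$ exchange the subtrees at $u|k$ and $c$.

Both $f^j_*z$ and $(f^j\circ g)_*z$ lie in $Z(f^j[\emptyset])$. Their flattenings differ at $1$ by $\big|z\langle u|k\rangle-z\langle c\rangle\big|$, which tends to $z\langle u\rangle>0$ as $k\to\infty$. Hence $z\langle u\rangle\ge\theta$. The masses of nodes at a given depth sum to at most one, so $|S(z)|\le1+n/\theta$. ∎

**Lemma 19.** Let $Z$ be tame, $z\in Z$ and $S=S(z)$. If labellings $f,f'\colon\mathbb K^n\to X$ satisfy $f[S]=f'[S]$, then $f_*z=f'_*z$.

*Proof.* We first show that the largest mass of a node in $T_k\setminus(S|k)$ tends to zero. Otherwise there are $\varepsilon>0$ and, for infinitely many $k$, nodes $c_k\in T_k\setminus(S|k)$ of mass at least $\varepsilon$. By compactness, we may pass to a subsequence for which there is $u\in T$ with the following property: for each $l$, we have $c_k|l=u|l$ for all large $k$.

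Then $z\langle u|l\rangle\ge\varepsilon$ for all $l$, so $u\in S$, and therefore $c_k\ne u|k$. For large $k$, both $c_k$ and $u|k$ truncate to $u|l$. Hence
$$\varepsilon\le z\langle c_k\rangle\le z\langle u|l\rangle-z\langle u|k\rangle\le z\langle u|l\rangle-z\langle u\rangle .$$
The right side tends to zero with $l$, a contradiction.

Now let $t=f[\emptyset]$. Choose $\varepsilon>0$ smaller than every distance between distinct elements of $Z(t)$. Choose a common resolution $k$ of $f$ and $f'$ such that all nodes outside $S|k$ have mass below $\varepsilon/2$. Let $G_k$ be the group of automorphisms of $T_k$ that fix $S|k$ pointwise.

There is $g\in G_k$ with $f'=f\circ g$. We construct it from the top down, maintaining $f[gv]=f'[v]$. If this holds at $v$, then the children of $v$ under $f'$ and the children of $gv$ under $f$ carry the same multiset of values, so they can be matched. Children in $S|k$ can be matched with themselves, because $f[S]=f'[S]$.

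The group $G_k$ is generated by exchanges of two sibling subtrees whose roots lie outside $S|k$. Composing a labelling with such an exchange preserves its root value $t$, and changes it on a set of mass below $\varepsilon$. By (2), its image of $z$ moves by less than $\varepsilon$ within $Z(t)$, so it does not move. Writing $g$ as a product of exchanges proves the claim. ∎

**Lemma 20.** Let $Z$ be a tame set of threads of level $m\ge0$. There is a finite set $\mathcal P$ of pairs $(S,P)$, with $P$ a program of level $m$ over $S$, that has the following property. For each $z\in Z$, there are $(S,P)\in\mathcal P$ and an isomorphism $e\colon S\to S(z)$ such that
$$f_*z=[\![P]\!]\big(f[ev]\big)_{v\in S}\quad\text{for all labellings }f.$$

*Proof.* We use induction on $m$. A thread of level $0$ is a leaf of $T$, and its core is the path to that leaf. The program that returns the end of the path suffices.

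For the step, we need to rename variables. Let $e\colon S_0\to S'$ preserve the root and the parent relation, and let $P_0$ be a program over $S_0$. There is a program $eP_0$ over $S'$ with $[\![eP_0]\!]\mathbf t=[\![P_0]\!](t_{ev})_{v\in S_0}$. At level $0$, apply $e$ to the node. At higher levels, attach fresh copies of the newly drawn nodes to $S'$ along $e$, and continue recursively.

Now let $Z$ be tame of level $m+1$.

*Step 1: the inner threads.* Let $Z'$ consist of the threads $y$ of level $m$ for which some $z\in Z$ satisfies $y_k\in\operatorname{supp}z_k$ for all $k$. For such a pair, $f_*y\in\operatorname{supp}f_*z$, so $Z'$ is tame. Truncation maps $\operatorname{supp}z_{k+1}$ onto $\operatorname{supp}z_k$. Hence every element of $\operatorname{supp}z_k$ is the $k$-th term of a thread in $Z'$. Let $\mathcal P'$ be the finite set that the induction hypothesis gives for $Z'$.

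For a tree $S$, consider all pairs $(S',eP_0)$ such that $(S_0,P_0)\in\mathcal P'$, the map $e\colon S_0\to S'$ is as above, and $S'=S\cup e(S_0)$ is an extension of $S$. Up to isomorphisms fixing $S$, there are finitely many. Let $R(S)$ be a set of representatives. Every distribution on $R(S)$ is a program of level $m+1$ over $S$.

*Step 2: a program for one thread.* Fix $z\in Z$ and put $S=S(z)$. Take $k$ so large that truncation is injective on $S$, and identify $S$ with $S|k$.

Extend each $y\in\operatorname{supp}z_k$ to a thread in $Z'$, represented by some $(S_0,P_0)$ and $e$. Let $S_y=S\cup(e(S_0)|k)\subseteq T_k$, and let $P_y$ be $P_0$ renamed along $v\mapsto(ev)|k$. For every labelling $f$ of resolution $k$,
$$f_*z=\sum_y z_k(y)\,\big|\,[\![P_y]\!]f[S_y]\,\big\rangle. \tag{3}$$
Each $(S_y,P_y)$ is isomorphic to a member of $R(S)$, so $z_k$ induces a distribution $p^k$ on $R(S)$. Let $P_z$ be the limit of a convergent subsequence of $(p^k)$.

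Fix a labelling $f$, and let $k$ be large. Choose $g$ uniformly from the group $G_k$ of automorphisms that fix $S$ pointwise. Then $(f\circ g)[S]=f[S]$. By Lem. 19 and (3),
$$f_*z=\mathbb E_g\big[(f\circ g)_*z\big]=\sum_y z_k(y)\,\mathbb E_g\,\big|\,[\![P_y]\!](f[gv])_{v\in S_y}\big\rangle .$$

The restriction of $g$ to $S_y$ is a uniformly random embedding that fixes $S$. It can be generated from the top down, choosing each new $gv$ uniformly among the unused children of $g(v^-)$. If we instead choose among all $2^k$ children, the resulting values are exactly a draw of $S_y$ from $f[S]$.

The two procedures can be coupled so that they differ with probability at most $|S_y|^2\,2^{-k}$. The sizes $|S_y|$ are bounded independently of $k$. Therefore the total variation distance between $f_*z$ and $[\![p^k]\!]f[S]$ tends to zero. Passing to the limit along the subsequence gives
$$f_*z=[\![P_z]\!]f[S]\quad\text{for all labellings }f. \tag{4}$$

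*Step 3: finitely many programs suffice.* By Lem. 18, the cores have finitely many shapes. Fix one shape $S$, and identify each core of that shape with $S$. The corresponding programs $P_z$ lie in the finite-dimensional space $\mathbb R^{R(S)}$.

For each admissible valuation $\mathbf t$ of $S$, the map $p\mapsto[\![p]\!]\mathbf t$ is linear. By finite dimension, there are admissible $\mathbf t^1,\dots,\mathbf t^r$ such that two distributions on $R(S)$ which agree on these agree on all admissible valuations.

Each $\mathbf t^i$ is a type over each of the cores. By (4), $[\![P_z]\!]\mathbf t^i$ therefore lies in the finite set $Z(t^i_{\mathrm{root}})$. So the programs $P_z$ define only finitely many functions on admissible valuations. Keep one program for each function and each shape. Since all types are admissible, (4) remains true. ∎

### A.2 Proofs for Sections 3 and 4

**Proof of Thm. 6.** Drawing commutes with $h_*$, so programs are natural by induction on their level.

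Conversely, let $\alpha$ be natural, and put $z_k=\alpha(U_k)$. This is a thread, and $f_*z=\alpha(f[\emptyset])$. Hence $\{z\}$ is tame.

The automorphisms of $T_k$ fix $U_k$, and so they fix $z_k^\flat$. They act transitively on $L_k$, so $z_k^\flat$ is uniform. Thus the core of $z$ is the root alone. Since every dyadic $t$ has the form $f_*U_k$, we also obtain
$$\alpha(t)^\flat=t^\flat\quad\text{for every natural }\alpha\text{ and every dyadic }t. \tag{5}$$
Lem. 20 now gives a closed program $P$ with $\alpha=[\![P]\!]$ on dyadic inputs.

It remains to treat an arbitrary $t\in\mathcal D^nX$. Add a new point $\bot$ to $X$. Define $\pi,\chi\colon X\times\{0,1\}\to X\cup\{\bot\}$ by $\pi(x,b)=x$, $\chi(x,1)=x$ and $\chi(x,0)=\bot$. We claim that for every $\varepsilon>0$ there is $c\in\mathcal D^n(X\times\{0,1\})$ such that
$$\pi_*c=t,\qquad t':=\chi_*c\text{ is dyadic},\qquad t'^\flat(\bot)\le\varepsilon .$$

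We prove this by induction on $n$, starting from $c=(t,1)$ at $n=0$. For $t=\sum_i p_i|t_i\rangle$, choose $c_i$ for $t_i$ with error $\varepsilon/2$. Choose dyadic $p_i'\in[0,p_i]$ with $\sum_i(p_i-p_i')\le\varepsilon/2$. Let $t_i^0$ be the image of $t_i$ under $x\mapsto(x,0)$, and take
$$c=\sum_i p_i'\,|c_i\rangle+\sum_i(p_i-p_i')\,|t_i^0\rangle .$$
Under $\chi_*$, all $t_i^0$ become the same iterated Dirac distribution at $\bot$. Their total weight $1-\sum_i p_i'$ is dyadic. This proves the claim.

For every natural $\beta\colon\mathcal D^n\Rightarrow\mathcal D^m$, (2) and (5) now give
$$\varrho_m\big(\beta(t),\beta(t')\big)\le\beta(c)^\flat(X\times\{0\})=\beta(t')^\flat(\bot)=t'^\flat(\bot)\le\varepsilon .$$
Apply this to $\alpha$ and to $[\![P]\!]$, which agree at $t'$. Their values at $t$ are within $2\varepsilon$ for every $\varepsilon>0$, so they are equal. ∎

**Proof of Thm. 8.** Consider a program $\sum_i p_i(S_i,v_i)$ of level one over $S$. Its value is $\sum_i p_i\,t_{u_i}^\flat$, where $u_i$ is the deepest node of $S$ on the path to $v_i$. So these programs denote exactly the maps $\mathbf t\mapsto\sum_{v\in S}w_vt_v^\flat$ with $w\in\mathcal DS$. By Thm. 6, the natural transformations $\mathcal D^n\Rightarrow\mathcal D^2$ are exactly the finite mixtures of weighted trees. Leaves of weight zero can be deleted repeatedly without changing the law.

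For uniqueness, suppose that two mixtures denote the same transformation. Choose $\theta>0$ below all the numbers $W_v$ in their trees. Run one of these trees $S$ on $U_k$. The draw selects a random map $S\to T_k$, which is injective with probability at least $1-|S|^2\,2^{-k}$.

When the map is injective, the output gives mass between $W_v$ and $W_v+2^{-k}$ to the leaves below the image of $v$. It gives mass at most $2^{-k}$ to the leaves below any other node. For large $k$, the nodes of mass above $\theta$ therefore form a copy of $S$, and their masses approximate the $W_v$ within $2^{-k}$.

The $W_v$ determine the weights, and only finitely many isomorphism classes occur in the two mixtures. So, for large $k$, a single decoding map recovers the class of the chosen tree from the output, with error probability tending to zero. Both mixtures produce the same output law. Hence they give each class the same probability. ∎

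**Proof of Thm. 10 and Cor. 11.** Run a tree on $\iota_jp$. Nodes at depth below $j$ have flattening $p$. Each node $v$ at depth $j$ draws an independent $x_v\sim p$, and it and all its descendants have flattening $|x_v\rangle$. The output is
$$\Big(1-\sum_{|v|=j}W_v\Big)p+\sum_{|v|=j}W_v\,|x_v\rangle. \tag{6}$$
Its mean is $p$ for every tree. Hence $c_j=\mathbb E\sum_{|v|=j}W_v^2$, where the expectation is over the choice of tree.

Since $W_u\ge\sum_{v^-=u}W_v$, we get $1\ge c_1\ge c_2\ge c_3\ge0$. The four paths give the four vertices of this simplex, and their mixtures give all its points.

Next, $c_j=0$ holds exactly when no tree has a node at depth $j$. Also, $c_j=1$ holds exactly when every tree has a node $v$ at depth $j$ with $W_v=1$. By (6), these conditions are equivalent to reading layer $j$ by mass and by chance, respectively.

If all three layers are read in one of these ways, the inequalities force the first $i$ to be read by chance and the rest by mass, for some $i$. Every tree is then the path of length $i$ with all weight at its end. This proves Thm. 10.

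The first two statements of Cor. 11 follow from the description of $c_2=0$. For the last one, $c_2\ge c_3$ implies that $c_2\ge\frac12$ or $c_3\le\frac12$. ∎

### A.3 Proofs for Section 5

**Proof of Lem. 15.** Without retention, the first two terms of (1) vanish. So all configurations that occur lie in a finite set $\Gamma$, consisting of $d_0$ and the possible values of (1). Let $P_s(d,d')$ be the transition probabilities on $\Gamma$. Let $V(d)$ be the supremum of the probabilities of reaching $H$ from $d$.

Suppose first that $V(d_0)>\xi$. Then some scheduler reaches $H$ with probability at least $\xi$ within a bounded number of steps. It uses finitely many distributions $s$ in those steps. The finite MDP on $\Gamma$ with these distributions as actions has an optimal memoryless scheduler [3, Ch. 10].

Otherwise $V(d_0)=\xi$, and the given scheduler is optimal. It remains optimal after every history that has positive probability and avoids $H$. Let $R$ be the set of configurations with $V>0$ at which such histories end. For $d\in R$, let $A(d)$ be the set of distributions used after those histories that end at $d$.

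Each $s\in A(d)$ satisfies $V(d)=\sum_{d'}P_s(d,d')V(d')$, and leads only to $R\cup H\cup\{V=0\}$. From each $d\in R$, there is a positive-probability path to $H$ that uses only these choices. At $d$, fix the first choice on a shortest such path.

The resulting Markov chain leaves $R$ almost surely, and $V$ is a bounded martingale until it does. So it reaches $H$ with probability $V(d_0)$. ∎

**Proof of Thm. 14, upper bounds.** For fixed rational $\mathbb X$, the set $\Gamma$ has polynomial size. Enumerating the draws in (1) computes, in polynomial time, the set $\Gamma$, its intersection with $H$, and each $P_s(d,d')$ as a polynomial in $s$.

In case 1, only one action is drawn, so $P_s=\sum_a s(a)P_{|a\rangle}$. This is a finite MDP. Its maximal reachability probability is attained and is computable by linear programming [3, Ch. 10].

In case 2, introduce real variables for a memoryless scheduler $\sigma$, together with variables $x_d\in[0,1]$ and $y_d$ for $d\in\Gamma$. Require $x_{d_0}\ge\xi$. For each $d\notin H$, require that either $x_d=0$, or both of the following hold:

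- $x_d\le\sum_{d'}P_{\sigma(d)}(d,d')\,x_{d'}$;
- some $d'$ satisfies $P_{\sigma(d)}(d,d')>0$, $x_{d'}>0$ and $y_{d'}<y_d$.

Given a solution, the second condition forces the chain to leave $\{x>0\}\setminus H$ almost surely. The first makes $x$ a submartingale until then. So $H$ is reached with probability at least $x_{d_0}$.

Conversely, Lem. 15 supplies a memoryless scheduler. Its reachability probabilities and the graph distances to $H$ give a solution. The formula is existential and has polynomial size. ∎

**Proof of Thm. 14, NP-hardness.** Let $k\ge2$ be the largest number of children of a root. Let $\rho>0$ be the probability that the chosen tree has at least two nodes at depth one. Let $\gamma$ be the least $W_v$ of a node at depth one, over all trees.

Given a simple graph, use its vertices as actions. The states are the vertices, an initial state and a sink. From the initial state, action $a$ leads to the state $a$. All other transitions lead to the sink. Start with all mass in the initial state, and put
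$$H=\{d\mid d(a)\ge\gamma\text{ and }d(b)\ge\gamma\text{ for some edge }\{a,b\}\}.$$
After one step the configuration is $\sum_{|v|=1}W_v|a_v\rangle$. So $H$ is reached exactly when two of the actions drawn in the first step are adjacent.

For an integer $\ell\ge2$, put $\omega=\ell^{k^2}+1$ and $\xi=\rho(1-1/\omega)$. If the graph has a clique of size $\omega$, the uniform distribution on it reaches $H$ with probability at least $\xi$.

Suppose instead that it has no clique of size $\ell$. The Ramsey bound $R(\ell,k)\le\binom{\ell+k-2}{k-1}\le\ell^k$ [10] shows that any sequence of $\ell^k$ vertices has $k$ positions whose entries are pairwise non-adjacent. Here equal vertices count as non-adjacent.

Apply this to $\ell^k$ independent samples from any $s$. By a union bound over the sets of positions, $k$ independent samples are pairwise non-adjacent with probability at least $\ell^{-k^2}$. The same bound holds for fewer samples. So every scheduler reaches $H$ with probability at most $\rho(1-\ell^{-k^2})<\xi$.

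For each fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\nu$-vertex graphs with clique number at least $\nu^{1-\varepsilon}$ from those with clique number at most $\nu^\varepsilon$ [19]. Take $\varepsilon=1/(k^2+2)$ and $\ell=\lfloor\nu^\varepsilon\rfloor+1$. Then $\omega\le\nu^{1-\varepsilon}$ for all large $\nu$, which completes the reduction. ∎

**Proof of Prop. 16.** A probabilistic automaton has states $B$, an initial state $b_0$, accepting states $F\subseteq B$, and rational stochastic matrices $A_a$ for the letters $a\in\Sigma$. It is undecidable whether some word $u$ satisfies $(|b_0\rangle A_u)(F)>\frac12$; see [13].

*Construction.* Add the states $\mathsf{idle}$, $\mathsf{ready}$ and $\mathsf{lost}$. The actions are the letters together with $\mathsf{load}$, $\mathsf{decay}$ and $\mathsf{start}$. The transitions are as follows.

- The state $\mathsf{lost}$ is absorbing.
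- From $b\in B$, a letter $a$ leads to $\frac12A_a(b,\cdot)+\frac12|\mathsf{lost}\rangle$. Every other action leads to $\mathsf{lost}$.
- From $\mathsf{idle}$ and from $\mathsf{ready}$, the action $\mathsf{load}$ leads to $\frac34|\mathsf{idle}\rangle+\frac14|\mathsf{ready}\rangle$.
- From $\mathsf{ready}$, the action $\mathsf{decay}$ leads to $\frac12|\mathsf{idle}\rangle+\frac12|\mathsf{ready}\rangle$, and $\mathsf{start}$ leads to $b_0$.
- All remaining transitions are self-loops.

Put $d_0=|\mathsf{idle}\rangle$, $\theta=1/(4N)$, and
$$H=\{d\mid d(F)>\tfrac12d(B),\ \ d(\mathsf{lost})\le\theta\}.$$

*Suppose that no word is accepted with probability above $\frac12$.* Fix a scheduler. Let $\tau$ be the first time at which $H$ is reached, and let $p=\Pr(\tau<\infty)$.

Call a step *corrupt* if a node at depth two draws a state in $B$. By (1), as long as no step is corrupt, the restriction of the configuration to $B$ is a nonnegative combination of the vectors $|b_0\rangle A_u$. It then violates the first inequality of $H$. The step from $d_i$ is corrupt with conditional probability at most $N\,d_i(B)$. Therefore
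$$p\le N\,\mathbb E\sum_{i<\tau}d_i(B).$$

Every action moves at least half of the mass in $B$ to $\mathsf{lost}$. Since $\mathbb E[d']=dM_s$, the conditional expectation of $d_{i+1}(\mathsf{lost})$ is at least $d_i(\mathsf{lost})+\frac12d_i(B)$. For every time bound $I$, this gives
$$\tfrac12\,\mathbb E\sum_{i<\min(\tau,I)}d_i(B)\le\mathbb E\,d_{\min(\tau,I)}(\mathsf{lost})\le\theta+\Pr(\tau>I).$$
Letting $I\to\infty$, we obtain $p\le2N(\theta+1-p)$. That is, $p\le1-\frac1{4N+2}$.

*Suppose that a word $u$ is accepted with probability above $\frac12$.* Fix a tree $S^*$ of $\mathbb X$ whose total weight $r$ at depths zero and one is positive. Let $\rho$ be its probability, and put $\kappa=\rho\,2^{-N}$.

For a single action $a\ne\mathsf{load}$, call a step *clean* if the tree is $S^*$ and all its nodes at depth two draw $\mathsf{idle}$. A clean step gives
$$d'=r\,dM_a+(1-r)\,|\mathsf{idle}\rangle, \tag{7}$$
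so it does not decrease the idle mass. If $d(\mathsf{idle})\ge\frac12$, the step is clean with probability at least $\kappa$.

Fix $J\in\mathbb N$, $\varepsilon\in(0,\frac14]$, and $L$ with $2^{-L}\le\varepsilon$. The scheduler uses only Dirac distributions over actions. It performs the following two phases $J$ times, and plays $\mathsf{load}$ forever afterwards.

1. *Preparation.* Repeat the block $\mathsf{load}\cdot\mathsf{decay}^L$ until a block ends with $0<d(\mathsf{ready})\le\varepsilon$.
2. *Trial.* Play $\mathsf{start}$ and then $u$.

Let $y_i=d_i(B\cup\{\mathsf{lost}\})$. Its conditional expected increase is $d_i(\mathsf{ready})\le\varepsilon$ at a $\mathsf{start}$ step, and zero at any other step. So $(y_i)$ is a nonnegative submartingale with $\mathbb E\,y_i\le J\varepsilon$. By Doob's maximal inequality,
$$\Pr\big(\sup_i y_i>\theta\big)\le J\varepsilon/\theta. \tag{8}$$

Consider a preparation block that begins with $y\le\theta\le\frac14$. With probability at least $\rho(3/4)^N\ge\kappa$, its first step uses $S^*$, all nodes at depth two draw $\mathsf{idle}$ or $\mathsf{ready}$, and all nodes at depth three draw $\mathsf{idle}$. After such a step the ready mass lies in $(0,\frac14]$, and the idle mass is at least $\frac12$.

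By (7), $L$ further clean steps multiply the ready mass by $(r/2)^L$. So the block ends the preparation with conditional probability at least $\kappa^{L+1}$. Hence, almost surely, either $y$ exceeds $\theta$ at some time or all preparations end.

At the beginning of a trial, $d(B)=0$. If also $y\le\theta$, then $d(\mathsf{idle})\ge\frac12$. All steps of the trial are then clean with conditional probability at least $\kappa^{|u|+1}$, a bound that does not depend on $\varepsilon$.

After a clean trial, the restriction of the configuration to $B$ is a positive multiple of $|b_0\rangle A_u$. If moreover $y\le\theta$ at that time, the configuration lies in $H$. Together with (8), this shows that $H$ is reached with probability at least
$$1-\big(1-\kappa^{|u|+1}\big)^J-J\varepsilon/\theta .$$
Choosing first $J$ large and then $\varepsilon$ small brings this arbitrarily close to one. ∎

**Proof of Thm. 14, case 3, and Cor. 17.** Apply Prop. 16 with $\xi=1-\frac1{8N}$, which lies strictly between $1-\frac1{4N+2}$ and $1$. This proves undecidability for every retaining natural classifier, rational or not. By Cor. 11, a natural classifier that reads configurations by mass has all its weight at depths zero and one, so it is retaining. ∎
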